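# A SHORT PROOF OF CONVERGENCE FOR THE DIRECT SEARCH METHOD BY THE LOCAL POSITIVE BASIS

Claude

*Autonomous unpublished manuscript*

Yu and Li [1] proposed a direct search method for the problem

$$(\text{LNP}):\ \min\{f(x)\mid x\in X\},\qquad X=\{x\in R^n\mid (a^p)^Tx\geqslant\alpha_p,\ p=1,\cdots,m\}.$$

They showed that if $X$ is nonempty, bounded and non-degenerate and $f$ is continuously differentiable, then every accumulation point of its leading points is a Kuhn-Tucker point. Their proof shows that the search directions generate a polyhedral cone, passes from that cone to the feasible cone at the limit, and obtains the multipliers from Farkas' lemma. The later theories [2, 3, 4] cover more general methods, and they too rest on generators of cones.

This note proves the theorem of [1], under the same hypotheses, with no theory of cones and no theorem of the alternative. The reason is that *the slopes of $f$ along the search directions are themselves the multipliers*. A single subsequence then shows both that the leading points are infinite in number and that their limits are Kuhn-Tucker points.

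The ingredients are not new. Lemma 1 is the optimality test of Rosen's gradient projection method [5], written in terms of the search directions. The closest earlier idea is that of May [6], who takes differences of $f$ along directions derived from the active constraint matrix. The estimate in Lemma 2 and the passage to the limit in (6) follow [1], and are proved here in full.

## § 1. The Canonical Directions and the Multipliers

**Definition 1** ([1]). *Let $A$ be an $n\times r$ matrix of rank $r$, $0\leqslant r\leqslant n$. A canonical set $B$ for $A$ consists of the following vectors.*

(i) *The columns $b^1,\cdots,b^r$ of $A(A^TA)^{-1}$.*

(ii) *If $r<n$, the basic solutions $b^{r+1},\cdots,b^n$ of $A^Tz=0$, together with $b^{n+1}=-(b^{r+1}+\cdots+b^n)$.*

*To form the basic solutions, choose $r$ independent columns of $A^T$, set one of the other $n-r$ unknowns equal to $1$ and the rest of them equal to $0$, and solve. For $r=0$ they are the coordinate vectors.*

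In [1], $B$ is called a canonical positive basis. We need only some immediate consequences of the definition. Each $A$ has finitely many canonical sets, their vectors are nonzero, $b^{r+1},\cdots,b^n$ form a basis of $\ker A^T$, and

$$A^Tb^j=e_j\quad(j\leqslant r),\qquad A^Tb^j=0\quad(j>r),\tag{1}$$

where $e_j$ is the $j$-th coordinate vector of $R^r$.

**Lemma 1.** *Let $B$ be a canonical set for $A$. If $g^Tb\geqslant0$ for every $b\in B$, then $g=A\nu$ with $\nu_j=g^Tb^j\geqslant0$ $(j=1,\cdots,r)$.*

*Proof* The numbers $g^Tb^j$ with $j>r$, if there are any, are nonnegative and have sum zero, so they all vanish. Thus $g$ is orthogonal to $\ker A^T$, that is, $g=A\nu$ for some $\nu$. By (1), $g^Tb^j=\nu^TA^Tb^j=\nu_j$ for $j\leqslant r$. Q.E.D.

## § 2. The Algorithm Model and Its Stages

From now on $X$ is nonempty and bounded, so that $M=\max_p\|a^p\|>0$. Write

$$s_p(x)=(a^p)^Tx-\alpha_p,\qquad I(x,\delta)=\{p\mid 0\leqslant s_p(x)\leqslant\delta\},$$

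and let $A(I)$ be the matrix with columns $a^p$, $p\in I$. The set $X$ is *non-degenerate* if $\operatorname{rank}A(I(v,0))=|I(v,0)|=n$ at each of its extreme points $v$. A point $x\in X$ is a *Kuhn-Tucker point* if $\nabla f(x)$ is a nonnegative combination of the $a^p$ with $p\in I(x,0)$.

The following is the method of [1, Definition 4], with the operations that use the same step size grouped into one stage.

**Definition 2.** *Fix a starting point in $X$ and positive numbers $\delta_l$, $\varepsilon_l$ with $\delta_l\to0$ and $\varepsilon_l/\delta_l\to0$. For $l=1,2,\cdots$, stage $l$ acts on the current point $x$ as follows.*

Step 1 *Put $I=I(x,\delta_l)$. If the columns of $A(I)$ are dependent, end the stage.*

Step 2 *Take a canonical set $B$ for $A(I)$. If some $b\in B$ satisfies*

$$f(x+\lambda_lb)<f(x)-\varepsilon_l,\qquad \lambda_l=\lambda_l(b)=\frac{\delta_l}{M\|b\|},\tag{2}$$

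*move to such a point $x+\lambda_lb$ and return to step 1.*

Step 3 *If no $b\in B$ satisfies (2), record $x$ as the next leading point $y_i$ and end the stage.*

**Lemma 2.** *If $f$ is continuous on $X$, then all current points and all trial points $x+\lambda_lb$ lie in $X$, and every stage ends.*

*Proof* Let $x\in X$. For $p\in I$ we have $(a^p)^Tb\geqslant0$ by (1), so $s_p(x+\lambda_lb)\geqslant0$. For $p\notin I$ we have

$$s_p(x+\lambda_lb)>\delta_l-\lambda_lM\|b\|=0.$$

Feasibility follows by induction. Each move in stage $l$ lowers $f$ by more than $\varepsilon_l$, and $f$ is bounded below on the compact set $X$, so the stage has finitely many moves. Q.E.D.

## § 3. The Convergence Theorem

**Theorem.** *Let $X$ be nonempty, bounded and non-degenerate, and let $f$ be continuously differentiable. Then the method yields an infinite sequence $\{y_i\}$ of leading points, and each accumulation point of this sequence is a Kuhn-Tucker point of (LNP).*

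*Proof* Let $z_l\in X$ be the point at which stage $l$ ends. The leading points are the $z_l$ of those stages that end in step 3. Since $X$ is compact, $\{z_l\}$ has accumulation points. Let $x_*$ be any one of them. It suffices to show that infinitely many stages end in step 3 and that $x_*$ is a Kuhn-Tucker point.

There are finitely many index sets, so we can choose an infinite set $L$ of stages along which $z_l\to x_*$ and $I(z_l,\delta_l)$ is a fixed set $I$. For $p\in I$ and $l\in L$ we have $0\leqslant s_p(z_l)\leqslant\delta_l$, and $\delta_l\to0$. Hence

$$I\subset I(x_*,0).\tag{3}$$

The compact set $F=\{x\in X\mid s_p(x)=0,\ p\in I\}$ is therefore nonempty. Let $v$ be a point of greatest Euclidean norm in $F$. If $v=(u+w)/2$ with $u,w\in X$, then $s_p(u)+s_p(w)=0$ for $p\in I$, so $u,w\in F$ and

$$\|u-w\|^2=2\|u\|^2+2\|w\|^2-4\|v\|^2\leqslant0.\tag{4}$$

Thus $v$ is an extreme point of $X$, and $I\subset I(v,0)$. By non-degeneracy the columns of $A(I)$ are independent, so every stage in $L$ ends in step 3.

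Since $A(I)$ has finitely many canonical sets, we may shrink $L$, keeping it infinite, so that all these stages end with the same set $B$. Fix $b\in B$. The test (2) fails at $z_l$, so the mean value theorem gives a point $\xi_l$ between $z_l$ and $z_l+\lambda_lb$ with

$$\nabla f(\xi_l)^Tb=\frac{f(z_l+\lambda_lb)-f(z_l)}{\lambda_l}\geqslant-M\|b\|\,\frac{\varepsilon_l}{\delta_l}.\tag{5}$$

Along $L$ we have $\xi_l\to x_*$ and $\varepsilon_l/\delta_l\to0$, whence

$$\nabla f(x_*)^Tb\geqslant0\qquad(b\in B).\tag{6}$$

Lemma 1 now gives $\nabla f(x_*)=A(I)\nu$ with $\nu\geqslant0$. By (3), these are the Kuhn-Tucker conditions at $x_*$. Q.E.D.

**Remark 1.** The proof also computes the multipliers. For $b=b^j$ with $j\leqslant|I|$, the difference quotient in (5) tends along $L$ to $\nu_j$, and it involves only function values that the method has already found. Boundedness and non-degeneracy were needed only to produce infinitely many leading points.

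**Remark 2.** The argument never uses that $B$ generates a cone or is positively independent. Lemma 1 thus takes the place of Lemmas 1–3 of [1] and of Farkas' lemma. No uniform bound on the step size, as in Lemma 5 of [1], is needed either, because independence is checked only for the one set $I$. We also avoid the comparison of approximate and limiting tangent cones used in [3], and the polar decomposition, angle bounds and stationarity measure used in [4]. Those tools give results, such as convergence under degenerate constraints and stationarity estimates, which are not claimed here.

**Remark 3.** Suppose in addition that $f$ is strictly convex. A Kuhn-Tucker point is then the unique minimizer of $f$ on $X$. The values of $f$ at the iterates never increase, and by the theorem a subsequence of them tends to the minimum. Every accumulation point of the iterates is therefore the minimizer, and by compactness the whole sequence converges to it. This proves the assertion on strictly convex functions in the closing remark of [1].

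## 局部正基方向搜索法收敛性的一个简短证明

**摘　要**

本文为文献 [1] 的收敛性定理提供一个简短的证明：当可行多面体非空、有界、非退化，且目标函数连续可微时，该方法给出无穷点列 $\{y_i\}$，其聚点均满足 Kuhn-Tucker 条件。证明中的乘子直接取为目标函数沿搜索方向的导数，因而无需多面锥的结构理论，也无需 Farkas 引理。
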